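# Approximating the Euclidean TSP constant in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shortest tour through $n$ uniform points in the unit square has length asymptotic to $\beta_2\sqrt n$. Known methods estimate $\beta_2$ to within $\varepsilon$ in time $2^{O(1/\varepsilon)}$, and for worst-case tours this dependence on $\varepsilon$ is optimal under Gap-ETH. We prove that it is not optimal for random points. For every $c>0$, a randomized algorithm estimates $\beta_2$ to within $\varepsilon$, with probability $0.99$, in time $O(2^{c/\varepsilon})$. For $n\ge C_c/\varepsilon^2$ uniform points, another finds a tour whose expected length is within a factor $1+\varepsilon$ of the expected optimum, in expected time $O(2^{c/\varepsilon}n)$. Both are finite programs in the real RAM model. We prove their existence non-constructively, so the result does not yield new digits of $\beta_2$.

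## 1 Introduction

Write $\mathsf{TSP}(X)$ for the length of a shortest tour through a finite set $X\subset\mathbb R^2$. Our starting point is the theorem of Beardwood, Halton and Hammersley [6].

**Theorem 1** (BHH theorem). *There is a constant $\beta_2>0$ such that, for independent uniform points $X_1,X_2,\dots$ in the unit square, $\mathsf{TSP}(X_1,\dots,X_n)/\sqrt n\to\beta_2$ almost surely.*

Yu and Carlsson [23] bound $\beta_2$ by cutting the square into strips and optimizing within each strip, and they observe that more computation gives a better bound. This raises the question of how much computation an accuracy of $\varepsilon$ requires.

To our knowledge, the best answer so far is to simulate about $\varepsilon^{-2}$ points and solve the instance exactly, in time $2^{O(1/\varepsilon)}$ [7]. General-purpose approximation is not expected to help. Assuming the Gap Exponential Time Hypothesis (Gap-ETH), there is a $\gamma>0$ such that planar TSP has no $(1+\varepsilon)$-approximation in time $2^{\gamma/\varepsilon}\mathrm{poly}(n)$ [14]. We show that this barrier disappears for random points.

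**Theorem 2.** *For every $c>0$ there is a randomized algorithm that, given $\varepsilon\in(0,1)$, runs in time $O(2^{c/\varepsilon})$ and returns a number within $\varepsilon$ of $\beta_2$ with probability at least $0.99$.*

**Theorem 3.** *For every $c>0$ there are a constant $C_c$ and a randomized algorithm with the following property. Given $\varepsilon\in(0,1)$ and $n\ge C_c/\varepsilon^2$ independent uniform points in the unit square, it runs in expected time at most $C_c2^{c/\varepsilon}n$ and returns a tour of expected length at most $(1+\varepsilon)\,\mathbb E\,\mathsf{TSP}(X_1,\dots,X_n)$.*

We use a real RAM with square roots and uniform random numbers. There is no preprocessing or advice depending on $\varepsilon$ or $n$. Each program does contain finitely many constants and tables that depend on $c$. These come from ergodic theory, and we have no bound on their size.

### 1.1 Related work

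The numerical bounds of [6] were improved in [20, 11, 23, 10], and Dong and Cao [9] have recently obtained $0.6421\le\beta_2\le0.8810$. Simulation suggests $\beta_2\approx0.7124$ [12]. Karp [13] introduced partitioning algorithms for random instances. For arbitrary instances, Arora's approximation scheme [4] was sharpened to the optimal exponent $O(1/\varepsilon)$ in [14].

Our main tools are Austin's weak Pinsker theorem [5] and the local simulation of greedy matching, due to Nguyen and Onak [16] and Yoshida, Yamamoto and Ito [22]. We also use local weak limits [3], the packing property of optimal tours as in [7], the blowing-up lemma [1], and iterative reweighting as in [8]. The perturbation in Lemma 10 is in the spirit of [2].

## 2 Background

Let $J$ be a Poisson process of unit intensity in the plane. The letter $C$ denotes absolute constants, while $O(\cdot)$ may depend on parameters that are fixed before $N$. "With high probability" (w.h.p.) refers to $N\to\infty$.

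We use the standard patching estimates [13, 19]. A closed polygonal curve through the points in a convex polygon $D$ can be turned into a tour of those points, of length at most the curve's length inside $D$ plus $C\operatorname{per}(D)$. Conversely, if $D$ is cut into convex polygons $D_i$, tours of the pieces can be joined at cost $C\sum\operatorname{per}(D_i)$. Thus
$$\Big|\mathsf{TSP}(X\cap D)-\sum_i\mathsf{TSP}(X\cap D_i)\Big|\le C\sum_i\operatorname{per}(D_i).\tag{1}$$
It follows that $\mathsf{TSP}(J\cap[0,N]^2)$ has mean within $CN$ of $\beta_2N^2$. Its variance is at most $CN^2$ by the Poisson Poincaré inequality [15], because adding a point costs at most twice its distance to the nearest other point.

It therefore suffices to solve an $N\times N$ instance with additive error $CN$.

**Proposition 4.** *There is an absolute constant $C_0$ such that, for every $c>0$, there are an integer $N_0$ and a randomized algorithm as follows. Given a multiple $N$ of $N_0$, a rectangle $Q\subset[0,N]^2$ and the set $J\cap Q$, it stops within $O(e^{cN})$ steps. W.h.p., uniformly in $Q$, it returns a tour of length at most $\mathsf{TSP}(J\cap Q)+C_0N$.*

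*Proof of Theorems 2 and 3.* Let $N$ be the least multiple of $N_0$ that exceeds both $C_1/\varepsilon$ and a large constant depending on $c$. Here $C_1$ is a large absolute constant. For Theorem 2, simulate $J\cap[0,N]^2$, run the algorithm, and divide the length by $N^2$. Chebyshev's inequality gives the required accuracy.

For Theorem 3, rescale the square to have side $\sqrt n\ge2N$, and cut it into at most $4n/N^2$ rectangles with sides at most $N$. Each occupies at most a quarter of the square, so the law of its points has density at most $C$ with respect to the Poisson law.

In each rectangle, run the algorithm of Proposition 4. Also form a second tour by solving subsquares of side $cN$ exactly [7], and keep the shorter one. The second tour takes expected time $O(e^{CcN})$ and has excess at most $CN/c$. The expected excess in a rectangle is therefore $C_0N+o(N)$. By (1), the joined tour has expected excess at most $Cn/N$, whereas the expected optimum is at least $n/C$.

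Since $c$ is arbitrary and $C_1$ is absolute, both theorems follow. $\square$

We will use four published results.

- **Ergodic translations** [18]. In an ergodic probability-preserving action of $\mathbb R^2$ on a standard space, every element outside a countable union of lines is ergodic.
- **Weak Pinsker theorem** [5, Theorem 1.3]. Let $\mathcal J$ be a factor of an ergodic automorphism, and let $\eta>0$. There is a factor $\mathcal J'\supset\mathcal J$, of entropy less than $\eta$ relative to $\mathcal J$, such that the system is the direct product of $\mathcal J'$ and a possibly trivial Bernoulli shift.
- **Sudakov's inequality** [21]. Let $\xi$ be a standard Gaussian vector and $W=\mathbb E\max_{g\in T}\xi\cdot g$. Then $T$ can be covered by $\exp(CW^2/r^2)$ sets of diameter at most $r$.
- **Local matching** [22, Theorem 2.1, applied to the line graph]. In a graph of maximum degree $\Delta$, give the edges independent uniform ranks and form the greedy maximal matching. To decide whether an edge belongs to it, recursively examine the adjacent edges of lower rank, in increasing order, until one is found in the matching. The expected number of calls, averaged over the edges, is at most $1+\Delta$.

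## 3 A new strip construction

We cut the square into a constant number $K$ of strips. If the behaviour of the tour along the two sides of a strip is prescribed, the strip can be solved in time $e^{CN/K}$. The difficulty lies in choosing that behaviour. A dividing line has exponentially many states in $N$, and we can afford to lose only about $N/K$ in length on each line.

This section establishes two facts. First, the state of a line is approximately encoded by a short label together with an i.i.d. word. Second, if the strips have a suitable slope, a state has few plausible successors. Section 4 turns these facts into an algorithm.

### 3.1 A stationary optimal tour

An *edge* is a segment between two points of $J$. All polygons below are convex and in general position.

A *system* in a polygon $D$ is a finite set of edges meeting $D$, subject to three conditions: every point of $J\cap D$ has degree two, the edges do not cross inside $D$, and they form no closed curve inside $D$. Within $D$, a system is thus a union of disjoint arcs ending on $\partial D$. We equip it with one of the two proper black and white colourings of its faces. Its *boundary data* are the edges that meet $\partial D$, together with the pairing of the arc ends.

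**Lemma 5.** *There is a random edge set $\omega$, with a proper two-colouring of its faces, that is jointly stationary with $J$. Translation by $(1,\theta)$ is ergodic for almost every $\theta$, and almost surely:*

1. *$\omega$ is a locally finite union of disjoint bi-infinite simple paths covering $J$.*
2. *Every open disc of radius $x$ meets at most $C$ edges of $\omega$ longer than $x$.*
3. *For every polygon $D$, the system $\omega|_D$ is the unique shortest edge set with its boundary data. Its length inside $D$ is at most $\mathsf{TSP}(J\cap D)+C\operatorname{per}(D)$.*

*Proof.* Start with an oriented optimal tour of $J\cap[0,L]^2$. An edge counted in (2) contains a subsegment of length $x$ in the concentric disc of radius $2x$. If there were too many, two of these subsegments, $a\to b$ and $a'\to b'$, would satisfy $|a-a'|,|b-b'|<x/2$. Replacing them by $aa'$ and $bb'$ would shorten the tour. This proves (2) for the finite tour. For polygons that do not contain the whole tour, (3) follows from optimality and patching. Distinct edge sets almost surely have distinct lengths.

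Now move the origin to a uniform point of $[0,L]^2$. A square of side $x$ meets at most $C$ edges longer than $x$. Hence a fixed set of diameter $r\le x$ meets such an edge with probability at most $Cr/x$. The configurations are therefore tight, and no edge escapes to infinity. A subsequential local weak limit is stationary, has Poisson vertex set, and satisfies (1)–(3).

Choose one of its two colourings by a fair coin, and pass to an ergodic component. The vertex set remains Poisson, since the Poisson law is ergodic. Finally, rotate so that $\{(1,\theta):\theta\in\mathbb R\}$ is not one of the exceptional lines of [18]. $\square$

The algorithm does not know $\omega$, but it can list candidates for it.

**Lemma 6.** *Let $D$ be a quadrilateral within distance $10N$ of the origin, of diameter at most $r$, where $\sqrt N\le r\le10N$. From $J\cap[-2N^2,2N^2]^2$, one can compute in time $e^{Cr}$ a list $\mathcal L(D)$ of at most $e^{Cr}$ systems that w.h.p. contains $\omega|_D$.*

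*Proof.* W.h.p. no edge of $\omega$ longer than $N^2$ meets $D$, by the estimate in the preceding proof.

Let $n_a$ be the number of input points in the unit grid cell $a$. W.h.p., for every segment of length $\sqrt N$, the sum of $n_a^2$ over the cells within distance $3$ of it is at most $C\sqrt N$. This follows from a high moment bound and a union bound over polynomially many sets of cells. We work on these events, and stop the computation if it exceeds the time bound.

Let $S$ be a segment of length at most $r$, and give an edge $e$ the weight $\lambda(e)=6\log(2+|e|)$. Using $2n_an_b\le n_a^2+n_b^2$, we obtain
$$\sum_{e\text{ meets }S}e^{-\lambda(e)}\le C\sum_a n_a^2\,(1+\operatorname{dist}(a,S))^{-4}\le Cr.$$
The number of sets of edges meeting $S$ with total weight at most $\Lambda$ is consequently at most
$$e^{\Lambda}\prod_e\big(1+e^{-\lambda(e)}\big)\le e^{\Lambda+Cr}.$$
These sets can be enumerated by depth-first search.

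At most $Cr$ edges of $\omega$ of length at most $1$ meet $S$. By Lemma 5(2), at most $C(r2^{-j}+1)$ edges longer than $2^j$ do so. When $S\subset D$, summing over $2^j\le N^2$ shows that the edges of $\omega$ meeting $S$ have total weight at most $Cr$.

Sweep a vertical line across $D$, passing one point at a time. For the swept polygon, we have an explicit family of $e^{Cr}$ possible sets of boundary edges. Each admits at most $e^{Cr}$ non-crossing pairings. At each step, form all unions of a stored system with a new set of boundary edges, and store the shortest valid system for each boundary datum. By Lemma 5(3) and induction, the restriction of $\omega$ is always stored. At the end, include both colourings. $\square$

### 3.2 Joining the strips

Let $L$ be a line of slope $\theta\in[0,1]$. Depth below $L$ is measured vertically, and *site* $i$ consists of the abscissae in $[i,i+1]$. The *band* and the *collar* of $L$ are the strips of depths $b$ and $w\ge b+2$ below it. To a system defined on the collar we attach two words, each with one letter per site.

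**The sketch.** This word depends on $b$ and on two further parameters $R$ and $\sigma$. If $e_1,e_2$ are the unit vectors from a point $p$ towards its two neighbours, put
$$g_p=(1,\theta)\cdot(e_1+e_2).$$
Call a site *regular* if its part of the band has at most $1/\sigma$ points and, for each such point $p$, different choices of two neighbours within distance $R$ give values of $g_p$ at least $\sigma$ apart.

Suppose the site is regular and all edges at these points have length at most $R$. Then its letter lists the neighbours of each point, named by their rank in distance from that point. Otherwise its letter is $*$. The resulting alphabet $\mathcal Y$ is finite and depends only on $\sigma$.

**The trace.** This word depends also on $w$ and on an integer $r_0$. Its letter records the letter of the sketch, the edges meeting that site's cell of the collar, and the colour of the cell's upper left corner. Endpoints are named by their rank in distance from that corner. If a rank exceeds $r_0$, only the sketch is recorded, and the letter is called *blank*. This alphabet is also finite.

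Let $d(\tau,\tau')$ count the sites at which two traces differ or one of them is blank.

A *deep cup* on $L$ is an arc below $L$ that has both ends on $L$ and reaches depth $w$. Finally, take the abscissae of the Poisson points at most $1$ above $L$. For a parameter $P\ge1$, let $G(L)$ be the total length of the gaps longer than $P$ between them, within the horizontal range under consideration.

**Lemma 7.** *Let $D$ be a quadrilateral with two vertical sides at integer abscissae. Let $L_1,\dots,L_m$ cross it from side to side, in order from bottom to top. Assume that the collars and the unit strips above the lines are disjoint and lie within $D$ over this horizontal range.*

*For $1\le j\le m+1$, let $\Gamma_j$ be a system in the part of $D$ between the bottom of the collar of $L_{j-1}$ and the line $L_j$. Let $\ell_j$ be its length between $L_{j-1}$ and $L_j$. The first and last parts extend to the bottom and top of $D$. Let $k_j$ count the deep cups of $\Gamma_j$ on $L_j$, and let $d_j$ be the value of $d$ for the traces of $\Gamma_j$ and $\Gamma_{j+1}$ on $L_j$.*

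*In polynomial time, one can construct a connected straight-line multigraph $H$ through $J\cap D$, with even degrees and of length at most*
$$\sum_j\ell_j+C_*\operatorname{per}(D)+C_*\sum_{j=1}^m\big(G(L_j)+Pk_j+(P+w)d_j\big),\tag{2}$$
*where $C_*$ is absolute.*

*Moreover, each point $p$ in the band of $L_j$ has degree two in $H$. Its two segments have the same directions as in $\Gamma_j$, and lengths at least $\rho_p$. Here $\rho_p$ is the minimum of $1$ and the distances from $p$ to the other points, to $L_j$, and to the integer vertical lines.*

*Proof.* Use $\Gamma_j$ between $L_{j-1}$ and $L_j$. Add the portions of the lines where the colours above and below disagree. These portions lie in the sites counted by the $d_j$, which we call bad. Inside $D$, the result is the boundary of the black region, so its interior degrees are even. Add also the boundary of each bad collar cell, with a vertex wherever it meets the graph.

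Consider a component that meets neither $\partial D$ nor the boundary of a bad cell. It is a closed curve. It cannot lie inside a bad cell, since systems have no closed curves, so it avoids those cells.

Let $j$ be the least index for which this curve has a point on or below the bottom of the collar of $L_j$, taking $j=m+1$ if there is none. Its part below $L_j$ belongs to $\Gamma_j$, because $\Gamma_{j-1}$ and $\Gamma_j$ agree on the good cells of their common collar. This part cannot be the whole curve. Hence $j\le m$, and the curve contains a deep cup of $\Gamma_j$. At most $\sum(k_j+d_j)$ components therefore miss $\partial D$, and each of them meets one of the lines.

Add $\partial D$, and correct parities along it. Add two copies of each long gap, joined vertically to the Poisson points that define its ends. Along each line, the graph can now be reached by vertical segments of length at most $1$, at horizontal intervals of at most $P$. Thus, as long as the graph is disconnected, two components can be joined by a doubled path of length at most $CP$. These connections do not affect the segments at band points. Summing the costs gives (2). $\square$

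### 3.3 Coordinates on a line

Fix $\eta\in(0,1)$. Choose $f\in(0,1/2)$ whose binary entropy, in natural units, is at most $\eta/3$.

For an ergodic slope $\theta$, consider translation by $(1,\theta)$ on the factor generated by $J$ and by the edges and colours of $\omega$ below $y=\theta x$. Let $h_\theta$ be its entropy relative to $J$. Let $Y$ be the sketch of $\omega$, and write $h(Y\mid J)$ for its entropy rate given $J$.

**Lemma 8.** *We have $h_\theta\le C$. There are $b,R,\sigma$ and a set $\Theta\subset[0,1]$ of ergodic slopes, of positive outer measure, such that*
$$h(Y\mid J)>h_\theta-\eta\qquad\text{and}\qquad\Pr(Y_0=*)<f\qquad(\theta\in\Theta).$$

*Proof.* By Lemma 6, a block of $N$ letters of $Y$ lies w.h.p. in a list of size $e^{CN}$ determined by $J$. Thus $h(Y\mid J)\le C$ for all values of the parameters.

Different pairs of neighbours almost surely give different values of $g_p$. As $\sigma\to0$ and then $R\to\infty$, the probability of $*$ therefore tends to zero, and the sketch approximates the full description of the edges at band points. As $b\to\infty$, these descriptions determine all edges below the line. Given the edges, there are only two colourings, so the colours contribute no entropy.

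It follows that $h(Y\mid J)$ can be made arbitrarily close to $h_\theta$ while $*$ is arbitrarily rare. Rational parameters suffice. There are countably many of these, so one choice serves a set of slopes of positive outer measure. $\square$

From now on, $b,R,\sigma$ are fixed.

**Lemma 9.** *Fix $\theta\in\Theta$, the trace parameters $w,r_0$, and $\delta'>0$. Along each line of slope $\theta$ there are finite-valued processes $Z,U$, determined by $(J,\omega)$ and the colouring, with the following properties on $N$ consecutive sites.*

1. *$U$ is i.i.d. and independent of $(Z,J)$.*
2. *There is a fixed decoding rule $\varphi$, whose $i$th letter depends only on $z_i,u_{i-m},\dots,u_{i+m}$ for some fixed $m$. W.h.p., $\varphi(Z,U)$ differs from the trace of $\omega$ at no more than $\delta'N$ sites.*
3. *From $J$, one can list $O(e^{\eta N})$ words that w.h.p. include $Z$. From $J$ and any proposed sketch, one can list $O(e^{\eta N})$ pairs of words. When the proposed sketch is that of $\omega$, these pairs include $(Z,U)$ w.h.p.*

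*The lists are produced by a finite program in time $e^{\eta N}N^{O(1)}$.*

*Proof.* Apply the weak Pinsker theorem over the factor generated by $J$. The Bernoulli factor has entropy at most $h_\theta<\infty$. By Ornstein's theorem [17], it is generated by an i.i.d. process $U$ on a finite alphabet.

One letter of the trace is measurable with respect to $U$ and $\mathcal J'$. With error probability less than $\delta'$, it is therefore a function of a finite block of $U$ and a finite-valued $\mathcal J'$-measurable variable $Z_0$. Let $Z$ consist of the translates of $Z_0$. This gives (1), and the ergodic theorem gives (2). Near the ends of the word we define $\varphi$ arbitrarily.

For $V=(Z,U)$, we have
$$h(Z\mid J)<\eta,\qquad h(V\mid Y,J)\le h_\theta-h(Y\mid J)<\eta.$$
We construct the second list; the first is obtained in the same way.

Choose a block length $l$ and a finite-valued function $F$ of the point counts in finitely many rational squares, such that $H(V_1^l\mid Y_1^l,F)<\eta l$. Choose positive rational conditional probabilities $q$ with
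$$\mathbb E\big[-\log q(V_1^l\mid Y_1^l,F)\big]<\eta l.$$
By the ergodic theorem, w.h.p. one of the $l$ alignments of consecutive blocks gives the true word a product of conditional probabilities of at least $e^{-\eta N}$. Enumerate all words with this property, leaving the incomplete end blocks arbitrary. $\square$

We call $Z$ the *label* of the line.

### 3.4 Counting successors

We first show that nearly optimal configurations have few sketches. Otherwise, a small random displacement of the points would let us shorten the optimal tour, although the displacement does not change their law.

**Lemma 10.** *There is a $\delta_0>0$, depending only on $\eta,b,\sigma$, with the following property. Fix $M,P,w,r_0$. Let $D$ be an $A\times3A$ rectangle crossed by $2M$ deterministic lines of fixed slopes, as in Lemma 7. Consider all families $(\Gamma_j)$ such that*

- *the quantity (2) is at most $\mathsf{TSP}(J\cap D)+\delta_0MA$;*
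- *the sketch of $\Gamma_j$ on $L_j$ has at most $fA$ stars, for each $j\le 2M$.*

*With probability tending to one as $A\to\infty$, these families give at most $e^{2\eta MA}$ different $2M$-tuples of sketches.*

*Proof.* Put $n_0=2MA$, the total number of sites. Give each band point $p$ an independent standard Gaussian $\xi_p$. Move it by $s\xi_p(1,\theta)$, where $\theta$ is the slope of its line, reversing the motion at the sides of $D$.

The resulting process $J'$ has the law of $J$, even conditionally on the points outside the bands. The bands have area $O(A)$, so the Poincaré inequality gives
$$\mathbb E\,\big|\mathsf{TSP}(J'\cap D)-\mathsf{TSP}(J\cap D)\big|=O(\sqrt A).$$
Hence, with probability tending to one,
$$\mathbb E[\mathsf{TSP}(J'\cap D)\mid J]\ge\mathsf{TSP}(J\cap D)-A^{2/3}.\tag{3}$$

For each family, move the same vertices in the graph $H$ of Lemma 7. It remains connected and has even degrees. From the inequality
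$$|a+v|\le|a|+\frac{a\cdot v}{|a|}+\min\Big(2|v|,\frac{|v|^2}{2|a|}\Big),$$
we obtain
$$\mathsf{TSP}(J'\cap D)\le|H|-s\sum_p\xi_pg_p+C\sum_p\min\Big(s|\xi_p|,\frac{s^2\xi_p^2}{\rho_p}\Big).\tag{4}$$
This also covers points whose motion is reversed, since they satisfy $s|\xi_p|\ge\rho_p$.

The last term of (4) does not depend on the family. By the law of large numbers, its mean given $J$ is at most $s\psi(s)n_0$, with probability tending to one. Here $\psi$ depends only on $b$, and $\psi(s)\to0$ as $s\to0$, because a typical point has $\Pr(\rho_p<x)\le Cx$.

Optimize (4) over the families, average over $\xi$, and apply (3). For large $A$, this gives
$$W:=\mathbb E_\xi\max\sum_p\xi_pg_p\le\big(\delta_0/s+\psi(s)\big)n_0.$$

Choose $f'>0$ so that a Hamming ball of radius $f'n_0$ in $\mathcal Y^{n_0}$ has at most $e^{\eta n_0/3}$ elements. Take $s$, and then $\delta_0$, sufficiently small. Sudakov's inequality covers the vectors $(g_p)$ by $e^{\eta n_0/3}$ sets of diameter at most $\sigma\sqrt{f'n_0}$.

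There are at most $e^{\eta n_0/3}$ patterns of stars. For a fixed pattern, each site at which two sketches differ contributes at least $\sigma^2$ to the squared distance between their vectors. Each pattern and covering set therefore accounts for at most one Hamming ball. Multiplying the three bounds proves the lemma. $\square$

We now specify the strips. For a slope $\theta$ and an even integer $K$, put $B=2N/K$ and
$$L_t:\quad y=\theta x-N+tB,\qquad 0\le x\le N,\quad t=0,\dots,K.$$
The parallelogram $\Pi_\theta$ between $L_0$ and $L_K$ contains $[0,N]^2$. *Strip $t$* extends from the bottom of the collar of $L_{t-1}$ to $L_t$. Divide $[0,N]$ into $k$ columns of width $A=N/k$. The part of a strip in one column is a *window*.

The remaining constants are chosen in this order.

1. Take $M\ge C/\delta_0$, with a sufficiently large absolute $C$.
2. Take $k\ge2$ so large that $|\mathcal Y|^{2A}\le e^{\eta N}$, and that Lemma 6 takes time at most $e^{\eta N}$ on an $A\times3A$ rectangle.
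3. Take $\nu=5k^2 4^M$ distinct slopes from $\Theta$. Let $\Delta_0$ be their least difference.
4. Take $K$ so large that $B\le\Delta_0A/4$. Put $\delta=\min(\delta_0/(4C_*),1/K)$.
5. Choose $P$, then $w$, then $r_0$, so that, along a line of each chosen slope, the mean per site of
$$G(L)+P\cdot\#\{\text{ends of deep cups of }\omega\}+(P+w)\cdot\#\{\text{blanks of }\omega\}\tag{5}$$
is less than $\delta$.

The last choice is possible for three reasons. The gaps are exponential. The number of crossings per site is integrable and every finite cup has finite depth, so the density of deep cups tends to zero as $w\to\infty$. Finally, blanks become rare as $r_0\to\infty$.

We take $N$ to be a multiple of $kK$. There are only $O(1)$ windows. By the ergodic theorem, w.h.p. both lines of every window have at most $fA$ stars and a value of (5) at most $\delta A$.

**Lemma 11.** *In time $O(e^{C\eta N})$, one can compute two tables for each window. The forward table assigns to each trace on the lower line at most $N^{O(1)}e^{8\eta A}$ sketches on the upper line. The backward table does the same with the two lines exchanged.*

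*Call a window good if both tables, applied to the traces of $\omega$, list the corresponding sketches of $\omega$. W.h.p. there is a chosen slope for which, in every strip, all windows are good except possibly two adjacent ones.*

*Proof.* Enlarge each window by the unit strip above it. Each enlarged window lies in one of at most $5k^2$ rectangles $[jA,(j+1)A]\times[iA,(i+3)A]$. Assign it to one such rectangle.

**Disjoint windows.** Fix a rectangle $D$ and $M$ disjoint enlarged windows in it, possibly of different slopes. We construct table entries that w.h.p. make at least one of these windows good.

Divide $\mathcal L(D)$ into $N^{O(1)}$ classes. Members of a class have the same numbers of stars, blanks and deep cups on each of the $2M$ lines. They also have the same length, rounded up to an integer, in each of the $2M+1$ regions cut out by the lines.

Consider the class containing $\omega|_D$. A *splice* uses a member of this class in each region, subject to equality of the traces on each line. By Lemma 5(3) and the bound on (5), the quantity (2) for any splice is at most
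$$\mathsf{TSP}(J\cap D)+CA+2C_*\delta MA+O(1)\le\mathsf{TSP}(J\cap D)+\delta_0MA.$$
Lemma 10 shows that w.h.p. the splices have at most $e^{2\eta MA}$ tuples of sketches.

Take the uniform distribution on any nonempty subset of this class. Let $\tau_j$ and $Y_j$ be its trace and sketch on the $j$th line. Form the Markov chain with the same laws for consecutive pairs $(\tau_{j-1},\tau_j)$. Every path of this chain comes from a splice. Since $Y_j$ is a function of $\tau_j$, the chain satisfies
$$\sum_{j\ge2}H(Y_j\mid\tau_{j-1})=\sum_{j\ge2}H(Y_j\mid\tau_1,\dots,\tau_{j-1})\le H(Y_1,\dots,Y_{2M})\le2\eta MA.$$
The same bound holds in reverse order.

For one of the $M$ windows, the forward and backward conditional entropies thus sum to at most $4\eta A$. By Markov's inequality, at least half of the subset has both conditional probabilities at least $e^{-8\eta A}$ in that window.

This justifies the following procedure, which we run on every class. Compute the conditional probabilities for the uniform distribution on the remaining members. In all $M$ windows, enter every pair whose conditional probability is at least $e^{-8\eta A}$. Remove the members that are now listed in both directions in some window. Repeat $CA$ times.

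Each round adds at most $e^{8\eta A}$ entries per trace. It also halves what remains of the class containing $\omega|_D$, so that class is exhausted. We do this for all $O(1)$ choices of a rectangle and $M$ disjoint windows, and take the union of the tables. W.h.p. no rectangle contains $M$ disjoint enlarged windows that are all bad.

**Choosing a slope.** Suppose that every slope has a strip with bad windows in two non-adjacent columns. The number of pairs of rectangles is $O(1)$, and we shall apply Ramsey's theorem to strips that share a pair.

At least $4^M$ of the chosen strips have their left bad window in the same rectangle. To control the right window as well, we enlarge the number of slopes in step 3 to
$$\nu=25k^44^M.$$
This changes none of the preceding arguments, and it is the value used from now on. At least $4^M$ strips then have their two bad windows assigned to the same pair of rectangles.

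Two enlarged strips of different slopes overlap over a horizontal interval of length at most $2(B+w+1)/\Delta_0$, which is less than $A$ for large $N$. They are therefore disjoint in at least one of the two columns. By Ramsey's theorem, $M$ of the strips are pairwise disjoint in one column. Their windows there are all bad, a contradiction. $\square$

## 4 The algorithm

### 4.1 Finding a sequence of compatible states

Short successor lists do not by themselves give an algorithm. If a state has $e^{\eta N}$ successors, searching through $K$ strips costs $e^{K\eta N}$, and $K$ is much larger than $1/\eta$. The next lemma removes the factor $K$ from the exponent. It does so by allowing small changes to the i.i.d. word between strips.

A *type class* is the set of words of length $N$ with prescribed letter counts. The alphabet is fixed.

**Lemma 12.** *Fix $K$ and $\zeta>0$, and let $\kappa\in(0,\zeta)$ be sufficiently small. For $0\le t\le K$, let $V_t=\mathcal Z_t\times\Omega_t$. Here $\mathcal Z_t$ is an explicit list of at most $e^{\zeta N}$ labels, and the $\Omega_t$ are type classes whose sizes differ by factors of at most $e^{\kappa N/4}$. Let $G_t\subset V_{t-1}\times V_t$ be bipartite graphs in which the neighbours of any vertex can be listed in time $e^{\zeta N}$.*

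*Suppose there is a measure $\pi$ on paths $(v_0,\dots,v_K)$ through these graphs, of total mass at least $e^{-\kappa N/4}$, such that*
$$\pi\big(v_t=(z,u)\big)\le p_t(z)/|\Omega_t|\tag{6}$$
*for some probability vectors $p_t$.*

*Then a randomized algorithm, given neither $\pi$ nor the $p_t$, w.h.p. finds edges $(x_t,y_t)\in G_t$, for $1\le t\le K$, in time $O(e^{C\zeta N})$. The states $y_t$ and $x_{t+1}$ have the same label, and their words differ in at most $2\sqrt\kappa N$ places.*

*Proof.* Call two states *close* if they are related in this way. We need the following form of the blowing-up lemma.

Suppose $S$ occupies a fraction at least $e^{-\kappa N}$ of a type class $\Omega$. Under the product measure with the letter frequencies of $\Omega$, that class has probability $N^{-O(1)}$. Thus $S$ has probability at least $e^{-2\kappa N}$. The bounded differences inequality shows that the mean Hamming distance to $S$ is at most $\sqrt\kappa N$. It also shows that this distance exceeds $2\sqrt\kappa N$ with probability at most $e^{-2\kappa N}$. Consequently,
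$$\text{all but a fraction }e^{-\kappa N}\text{ of }\Omega\text{ lies within distance }2\sqrt\kappa N\text{ of }S.\tag{7}$$

Put $q=e^{-\kappa N/4}/(2K)$, and write $z_t$ for the label of $v_t$. Working backwards, we construct sets $\mathcal G_t\subset\mathcal Z_t$ and procedures $\mathrm{Finish}_t$. On input $y\in V_t$, the procedure tries to produce the required edges for $t+1,\dots,K$, starting at a state close to $y$. We maintain two properties:

- For each $z\in\mathcal G_t$, the procedure succeeds on all but a fraction $e^{-\kappa N}$ of $\{z\}\times\Omega_t$.
- We have $\pi(z_t\notin\mathcal G_t)\le(K-t)q$.

For $t=K$, take all labels and the empty procedure.

Given level $t$, we build $\mathcal G_{t-1}$ one label at a time. Let $\mathcal W$ consist of the labels not yet included. Suppose that the event
$$E=\{z_{t-1}\in\mathcal W,\ z_t\in\mathcal G_t\}$$
has $\pi$-mass at least $q$. We show how to add a label.

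**Finding a large matching.** Give each label $z$ in the disjoint union of $\mathcal W$ and $\mathcal G_t$ a multiplicity $a(z)$, initially $1$. Write $S=\sum a(z)$, and let $S_0$ be its initial value. Restrict $G_t$ to these labels. Replace each state $(z,u)$ by $a(z)$ copies, joining all copies of adjacent states, and take a random greedy maximal matching.

Let $s(z)$ be the fraction of the copies with label $z$ that are matched. By sampling, declare some labels *busy*, in such a way that every label with $s(z)\ge q/4$ is busy and every busy label has $s(z)\ge q/8$. If the busy labels have total multiplicity at least $S/10$, stop. Otherwise, double their multiplicities and repeat with a new matching.

By maximality, every edge of the restricted graph has an endpoint all of whose copies are matched. For a label that is not busy, such states form a fraction less than $q/4$. By (6), the paths in $E$ with neither label busy have mass at most $q/2$.

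Each doubling therefore increases the mean of $\log a(z_{t-1})+\log a(z_t)$, conditional on $E$, by at least $\frac12\log2$. After $r$ doublings,
$$2^{r/4}\le S\le(1.1)^rS_0.$$
The process stops with $r\le13\log S_0$ and $S\le S_0^3$.

Let $\Omega_{\min}$ and $\Omega_{\max}$ be the least and greatest sizes of the type classes. The final matching has at least
$$\frac{Sq\,\Omega_{\min}}{160}\ge\frac{S e^{-\kappa N/2}\,\Omega_{\max}}{320K}\tag{8}$$
edges.

**Accessing the matching.** We never write down the whole matching. We find partners by local simulation, generating and storing ranks as they are needed. The degrees are at most $Se^{\zeta N}=O(e^{4\zeta N})$.

Abort a partner query after $e^{C\zeta N}$ calls. For a large absolute $C$, the bound of [22] shows that the expected number of vertices with aborted queries is at most $e^{-5\zeta N}\Omega_{\min}$. The whole algorithm uses $O(Ne^{\zeta N})$ matchings, each with fresh ranks. W.h.p. each has at most $e^{-2\zeta N}\Omega_{\min}$ such vertices. This is negligible both in (8) and in the estimates of $s(z)$.

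**Adding a label.** The procedure $\mathrm{Finish}_t$ fails at no more than $Se^{-\kappa N}\Omega_{\max}$ copies. This too is negligible compared with (8). Hence there are a label $z\in\mathcal W$ and a copy index with the following property. For a fraction at least $4e^{-\kappa N}$ of the words $u$, the partner query for that copy of $(z,u)$ returns a state at which $\mathrm{Finish}_t$ succeeds.

Test all labels and copy indices by sampling. Accept one whose observed success frequency is at least $2e^{-\kappa N}$, so that its true frequency is at least $e^{-\kappa N}$. Here, and when estimating $s(z)$, we use $\lceil e^{2\kappa N}\rceil$ samples. The error probabilities are then doubly exponentially small.

Add $z$ to $\mathcal G_{t-1}$, and retain its matching and copy index. Define $\mathrm{Finish}_{t-1}(z,u)$ by trying every state close to $(z,u)$, querying its partner, and calling $\mathrm{Finish}_t$. The first invariant follows from (7).

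Repeat until the search, limited to $13\log S_0$ doublings, finds no new label. At that point $\pi(E)<q$, which gives the second invariant. In particular, $\mathcal G_0$ is nonempty. Applying $\mathrm{Finish}_0$ to one of its labels and a uniform word succeeds w.h.p.

**Running time.** Let $\mathcal B$ be the size of a Hamming ball of radius $2\sqrt\kappa N$. The time $T_t$ for one call to $\mathrm{Finish}_t$ satisfies
$$T_{t-1}\le\mathcal B\big(O(e^{C\zeta N})+T_t\big).$$
For sufficiently small $\kappa$, we have $\mathcal B^K\le e^{\zeta N}$. Thus every $T_t$ is $O(e^{C\zeta N})$, with $C$ independent of $K$. Constructing the procedures requires $O(e^{C\zeta N})$ further calls and partner queries. $\square$

### 4.2 Proof of Proposition 4

Extend the input to $[-2N^2,2N^2]^2$ by simulating independent Poisson points outside $Q$. Keep the constants of Section 3.4, with $\nu=25k^44^M$ slopes.

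Choose $\delta'>0$ so that $(P+w)\delta'\le\delta$, and so that Hamming balls of radius $\delta'N$ among traces have at most $e^{\eta N}$ elements. Apply Lemma 9 to each slope. We choose $\kappa$ last, small enough for Lemma 12 with $\zeta=C\eta$ as below, and so that
$$2C_*K(P+w)(2m+1)\sqrt\kappa\le1\tag{9}$$
for each decoding radius $m$.

**States.** Fix a slope. A state on $L_t$ is a pair $v=(z,u)$, where $z$ belongs to the label list of Lemma 9(3).

From a state $v$ on $L_{t-1}$, form a forward list of states on $L_t$ as follows. Enumerate the traces within distance $\delta'N$ of $\varphi(v)$. Choose two adjacent columns, and enumerate all sketches there. In the other columns, use the forward tables of Lemma 11. Finally, apply Lemma 9(3) to each resulting sketch. The number of states listed is at most
$$N^{O(1)}\,e^{\eta N}\,|\mathcal Y|^{2A}\,e^{8\eta N}\,e^{\eta N}\le N^{O(1)}e^{11\eta N}.$$
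Define backward lists in the same way.

W.h.p., for the slope supplied by Lemma 11, the states $(Z,U)$ of $\omega$ on each pair of consecutive lines appear in each other's lists.

**Costs.** For a system $\Gamma$ in strip $t$, let $\ell(\Gamma)$ be its length between the two lines. Let $k(\Gamma)$ count its deep cups on $L_t$, and let $\tau^-(\Gamma)$ and $\tau^+(\Gamma)$ be its lower and upper traces. Put
$$c_t(v,v')=\min_\Gamma\Big\{\ell(\Gamma)+C_*Pk(\Gamma)+C_*(P+w)\big[d(\tau^-(\Gamma),\varphi(v))+d(\tau^+(\Gamma),\varphi(v'))\big]\Big\}.$$
To specify the range of the minimum, cut the strip into cells of width $B$. We allow those systems whose restriction to each cell belongs to its list from Lemma 6. W.h.p. the restriction of $\omega$ is allowed.

The minimum is computed from left to right by dynamic programming. We remember the system in the current cell and the non-crossing pairing of the arc ends on its right side. For each open arc, we also remember whether it has reached depth $w$, and whether its other end lies on $L_t$. Consecutive cells must agree on their common edges and colours, and transitions that create a closed curve are rejected. Lengths and trace discrepancies are additive over cells, and a deep cup is charged when it is completed. This takes time $O(e^{CB})=O(e^{C\eta N})$.

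**Applying Lemma 12.** Try every slope, every sequence of type classes $\Omega_0,\dots,\Omega_K$, and every sequence of integer thresholds $\lambda_1,\dots,\lambda_K\in[0,N^3]$. There are $N^{O(1)}$ choices.

For each choice, join $v$ to $v'$ in $G_t$ when they have the prescribed types, each appears in the other's list, and $c_t(v,v')\le\lambda_t$. Neighbours can be listed in time $e^{\zeta N}$ for large $N$, where $\zeta=C\eta$. Run Lemma 12, stopping when its time bound is reached.

We show that some choice with small thresholds satisfies its hypotheses. By Lemma 5(3), the bound on (5), and Lemma 9(2), the states $v_t$ of $\omega$ w.h.p. satisfy
$$\sum_t\big\lceil c_t(v_{t-1},v_t)\big\rceil\le\mathsf{TSP}(J\cap\Pi_\theta)+CN+CK\delta N+K\le\mathsf{TSP}(J\cap\Pi_\theta)+CN.$$
By the law of large numbers, the sizes of their type classes w.h.p. differ by factors of at most $e^{\kappa N/4}$.

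Now condition on $J$. For $J$ outside a set of vanishing probability, all the preceding events hold together with conditional probability at least $1/2$. There is consequently one choice of slope, types and thresholds, with type classes of comparable size as required, such that
$$\sum_t\lambda_t\le\mathsf{TSP}(J\cap\Pi_\theta)+CN,\tag{10}$$
and such that the states of $\omega$ form a path through the graphs with conditional probability at least $N^{-O(1)}$.

Let $\pi$ be their conditional law, restricted to this event. On each line, $U$ is i.i.d. and independent of $(Z,J)$. Each word in $\Omega_t$ has probability at most $1/|\Omega_t|$. Thus (6) holds, with $p_t$ the conditional law of the label. For this choice, Lemma 12 succeeds w.h.p.

**Recovering a tour.** For each returned edge $(x_t,y_t)$, take a system attaining $c_t(x_t,y_t)$. The words $\varphi(y_t)$ and $\varphi(x_{t+1})$ differ in at most $2(2m+1)\sqrt\kappa N$ places. Lemma 7, together with (9), (10) and the bound $\sum G(L_t)\le K\delta N\le N$, gives a closed curve through $J\cap\Pi_\theta$ of length at most
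$$\mathsf{TSP}(J\cap\Pi_\theta)+CN.$$

Cut $\Pi_\theta\setminus Q$ into at most four convex polygons. By patching, the length of the curve inside each is at least its optimal tour length minus $CN$. By (1), the length inside $Q$ is therefore at most $\mathsf{TSP}(J\cap Q)+CN$. Patching once more gives a tour with additive error $C_0N$, where $C_0$ is absolute.

We return the shortest tour found over all choices. The running time is $O(e^{C\eta N})$, so we take $\eta=c/C$.

**Removing the real constants.** So far, the algorithm uses finite data and a $\nu$-tuple of real slopes. For every tuple of distinct slopes from $\Theta$, some finite data make it succeed w.h.p. There are only countably many possible choices of data. Hence one choice works for a measurable set of tuples of positive measure.

Fix that choice. Draw $N$ tuples uniformly from $[0,1]^\nu$, run the algorithm with each under its time limit, and keep the shortest tour. W.h.p. one of the tuples belongs to this set. By dominated convergence, the run with the first such tuple succeeds w.h.p. The resulting algorithm is a finite program. $\square$

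## 5 Conclusions and future work

The exponent $1/\varepsilon$ in the worst-case theory is not the cost of estimating $\beta_2$, nor of finding nearly optimal tours through uniform random points. Both tasks can be carried out with an exponent $c/\varepsilon$, for every $c>0$.

Our proof gives no explicit improved exponent, because the entropy approximations in Section 3.3 are qualitative. It remains open whether time $2^{O(\varepsilon^{-\alpha})}$ suffices for some $\alpha<1$, or even time polynomial in $1/\varepsilon$. The estimate of $\beta_2$ is also randomized, so it does not replace deterministic certificates such as those of [23, 9]. Finally, the additive error in Proposition 4 is essential to our argument. We do not know whether $n$ uniform points can be toured exactly in time $2^{o(\sqrt n)}$ with high probability.
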